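# Learned axes slow down the Adaptive Directional Metropolis-within-Gibbs algorithm on a planar Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai (2009) proposed to run Metropolis-within-Gibbs along the principal axes of the empirical covariance matrix. We show that learning the axes can itself limit the rate of convergence. Take the standard Gaussian target in the plane, the systematic scan, and Gaussian proposals with a fixed standard deviation $\sigma\ge2.38$. With frozen axes the sampler is geometrically ergodic. With learned axes and a sufficiently anisotropic initial covariance estimate, the bias of the traceless second moments is asymptotic to a nonzero constant times $n^{-q}$, and the total variation error is at least of this order. Here $q=(1+\sqrt{b/a})/2<1$, where $a$ and $b$ are two asymptotic variances of the frozen sampler. For lazy autoregressive coordinate updates, $q$ takes every value in $(1/2,1)$. For all these samplers, bounded Lipschitz functions have bias $O(n^{-1/2+\epsilon})$, so for such functions the worst-case exponent is exactly $1/2$.

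## 1 Introduction

Adaptive Markov chain Monte Carlo (MCMC) algorithms tune their transition kernel from their own output. Haario et al. (2001) used the empirical covariance matrix to shape a Gaussian proposal. Other algorithms make one-dimensional moves along its eigenvectors, see Andrieu and Thoms (2008), Tibbits et al. (2014), and the *adaptive directional Metropolis-within-Gibbs* (ADMG) algorithm of Bai (2009). The ergodicity theorem stated for ADMG gives no rate, and we ask what rate could be added to it.

The natural guess is $1/n$. Under simultaneous geometric ergodicity, kernels that change by $O(1/n)$ per step give this rate up to logarithms, see Atchadé and Rosenthal (2005); Andrieu and Atchadé (2007). The lower bounds that we know have other causes than ours. Atchadé and Wang (2015) showed that $1/n$ is sharp for an importance resampling algorithm, whose kernels do not preserve the target. Brown and Rosenthal (2024) obtained subgeometric lower bounds from the tails of the target, and these apply equally without adaptation. In our examples every kernel preserves a Gaussian target, and all kernels converge at the same geometric rate. The adaptation alone makes the error polynomially larger than $1/n$.

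In Section 2 we recall the algorithm and introduce two families of coordinate updates. In Section 3 a toy example explains the exponent, which comes from the same differential operator as a classical example of Meyers (1963). Random walks with a similar radial anisotropy were studied by Georgiou et al. (2016), who considered zero-drift walks and their recurrence.

In Section 4 we state the result for rotation invariant targets in the plane, and in Section 5 we apply it to the Gaussian. The proofs, in Sections A and B, borrow the heat kernel methods of Nash (1958) and Davies (1987), and the idea of reflection coupling from Lindvall and Rogers (1986).

## 2 Background

Let $m_n$ and $\Sigma_n$ be the empirical mean and covariance matrix of $X_0,\dots,X_n$. With $Z=X_{n+1}-m_n$ and $c_n=(n+1)/(n+2)$, they satisfy

$$m_{n+1}=m_n+\frac{Z}{n+2},\qquad (n+1)\Sigma_{n+1}=n\Sigma_n+c_nZZ^\top. \tag{2.1}$$

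The systematic-scan version of ADMG obtains $X_{n+1}$ by one update along each eigenvector of $\Sigma_n$. Step 5 of Bai's algorithm also tunes the proposal variances. We hold them fixed, so that only the directions are adapted.

For the target $N(0,I_2)$, the coordinates in any orthonormal frame are independent. A sweep is then $K\otimes K$, where $K$ is a kernel on $\mathbb R$ that is reversible for the standard normal density $\varphi$. We consider two choices.

**(M)** $K$ is the Metropolis kernel with proposal $N(x,\sigma^2)$.

**(O)** $K(x,\cdot)=\frac12\delta_x+\frac12N(\theta x,1-\theta^2)$, where $-1<\theta<1$.

With (M), the target and the proposals satisfy conditions A1–A5 of Bai (2009). The kernel (O) is a lazy autoregressive update. It is not of random-walk type, so it does not satisfy Bai's condition A2.

## 3 A Toy Example

Take (O) with $\theta=0$. Each coordinate is then redrawn from its exact conditional distribution with probability $1/2$. With frozen axes, the total variation error after $n$ sweeps is at most $2^{1-n}$. We will prove that with learned axes it can be at least a constant times $n^{-(3+\sqrt5)/6}\approx n^{-0.873}$. The rest of this section is a heuristic explanation.

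Identify $\mathbb R^2$ with $\mathbb C$. The axes are determined by a complex number $S_n\approx\sum_{i\le n}X_i^2$. Let $(y_1,y_2)$ be the coordinates in the current axes. Then $S_n$ moves radially by $y_1^2-y_2^2$ and tangentially by $2y_1y_2$. These have autocorrelations $2^{-j}$ and $4^{-j}$, so their asymptotic variances are $a=12$ and $b=20/3$. Far from the origin, $S_n=re^{i\phi}$ behaves like a diffusion with generator

$$\mathcal L=\frac a2\Big(\partial_r^2+\frac1r\partial_r\Big)+\frac b{2r^2}\partial_\phi^2. \tag{3.2}$$

The function $r^\alpha e^{i\phi}$ with $\alpha=\sqrt{b/a}$ is $\mathcal L$-harmonic. Its expectation is conserved while $|S_n|$ grows like $\sqrt n$. Hence $ES_n$ should grow like $n^{(1-\alpha)/2}$, and its increments $EX_n^2$ should decay like $n^{-(1+\alpha)/2}$.

The approximation fails near the origin, where the two empirical eigenvalues collide. Bounds on the absolute values of the errors made there are not summable. The main step of the proof is to show that these errors cancel.

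## 4 The Algorithm and the Lower Bound

### 4.1 The algorithm in the plane

Let $\pi$ have a positive, continuous, rotation invariant density on $\mathbb C$. Let the kernel $P$ be one sweep in the standard axes. Put

$$S_n=n\big(\Sigma_{n,11}-\Sigma_{n,22}+2i\Sigma_{n,12}\big).$$

Then $|S_n|/n$ is the gap between the eigenvalues of $\Sigma_n$. The eigenvectors are $e$ and $ie$, where $e^2=S_n/|S_n|$.

For $s\ne0$ and $e^2=s/|s|$, let $P_s(x,\cdot)$ be the law of $eY$ with $Y\sim P(x/e,\cdot)$. For $s=0$ the axes are arbitrary, and we take $e$ uniform on the circle. By (2.1), the algorithm is

$$X_{n+1}\sim P_{S_n}(X_n,\cdot),\quad Z=X_{n+1}-m_n,\quad m_{n+1}=m_n+\frac Z{n+2},\quad S_{n+1}=S_n+c_nZ^2. \tag{4.3}$$

We start it at a time $n_0\ge2$ from given $X_{n_0}$, $m_{n_0}$ and a positive definite $\Sigma_{n_0}$, such as a pilot run would supply.

### 4.2 The lower bound

Let $V_p(x)=e^{p|x|}$. Let $\|h\|_{i,p}$ be the least $C$ such that $h$ and its derivatives up to order $i$ are bounded by $CV_p$. For $i\ge1$, the last derivative is understood as a local Lipschitz constant.

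Conditions on the sweep:

**B1:** $P$ is $\pi$-reversible and commutes with the maps $x\mapsto\bar x$ and $x\mapsto ix$.

**B2:** For every $p>0$ there are $\lambda<1$ and $C$ with $PV_p\le\lambda V_p+C$.

**B3:** For every $r_0$ there is $\epsilon_0>0$ with $P(x,dz)\ge\epsilon_0\mathbf 1(|z|\le1)\,dz$ for $|x|\le r_0$.

**B4:** $\|P(x+m,\cdot+m)-P(x,\cdot)\|_{TV}\le C|m|$ for all $x$ and $m$.

**B5:** For every $p>0$ there are $p'$, $C$ and $\rho<1$ with $\|P^jh-\pi(h)\|_{i,p'}\le C\rho^j\|h\|_{i,p}$ for all $j\ge0$ and $i=0,1,2$.

By B2 and B3, $P$ is geometrically ergodic (Meyn and Tweedie, 1993, Theorem 16.0.1). A reversible, geometrically ergodic kernel satisfies $\|P-\Pi\|_{L^2(\pi)}<1$, where $\Pi f=\pi(f)$ (Roberts and Rosenthal, 1997). With $H(x)=x^2$, define the positive numbers

$$a=\sum_{j\in\mathbb Z}\pi\big(\mathrm{Re}H\cdot P^{|j|}\mathrm{Re}H\big),\qquad b=\sum_{j\in\mathbb Z}\pi\big(\mathrm{Im}H\cdot P^{|j|}\mathrm{Im}H\big). \tag{4.4}$$

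Put $g=\sum_{j\ge1}P^jH$ and $\kappa(h)=\mathrm{Re}\,\pi(gh)$, so that $\kappa(H)=(a-b)/2$. Let $\mathcal H$ consist of $H$ and the functions $x^2w(|x|^2)$ with $w$ real, smooth and compactly supported. Each $h\in\mathcal H$ has $\pi(h)=0$.

**Theorem 1.** *Assume B1–B5.*

*(i) For every bounded Lipschitz $f$ and every $\epsilon>0$, $Ef(X_n)-\pi(f)=O(n^{-1/2+\epsilon})$.*

*Assume also that $b<a$, and put $\alpha=\sqrt{b/a}$ and $q=(1+\alpha)/2$.*

*(ii) There is $\Lambda\in\mathbb C$, depending on the start, such that*

$$\lim_{n\to\infty}n^qEh(X_n)=\kappa(h)\Lambda\quad\text{for all }h\in\mathcal H. \tag{4.5}$$

*With a constant $C$ that may depend on $n_0,X_{n_0},m_{n_0}$ but not on $\Sigma_{n_0}$,*

$$\Big|\Lambda-\frac{\Gamma(q)}{(2a)^q\,\Gamma(2q)}|S_{n_0}|^{\alpha-1}S_{n_0}\Big|\le C. \tag{4.6}$$

*(iii) If $|S_{n_0}|$ is large enough, given $n_0,X_{n_0},m_{n_0}$, then $\Lambda\ne0$ and*

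$$\liminf_{n\to\infty}\,n^q\,\|\mathrm{Law}(X_n)-\pi\|_{TV}>0.$$

The proof is in Section A.

**Remark 1.** Some condition on the start is needed for $\Lambda\neq0$. If $X_{n_0}=m_{n_0}=S_{n_0}=0$, then $X_n$ has a rotation invariant law and $\Lambda=0$.

## 5 The Gaussian Target

**Theorem 2.** *Let $\pi=N(0,I_2)$ and $P=K\otimes K$. Conditions B1–B5 hold for (M) and for (O). For (M), $b<a$ whenever $\sigma\ge2.38$. For (O),*

$$\frac ba=\frac{(1+\theta)\,(4+(1+\theta)^2)}{(3+\theta)(3+\theta^2)}<1, \tag{5.7}$$

*and $q$ takes every value in $(1/2,1)$ as $\theta$ varies.*

The proof is in Section B.

**Remark 2.** The range of $\sigma$ includes the classical choice $2.38$ of Gelman et al. (1996). It also includes $\sigma\approx3.9$, which gives the acceptance rate $0.3$ that Bai's Step 5 aims for. So Bai's conditions A1–A5 do not imply a rate of $1/n$, even up to logarithms. Family (O) shows that the exponent $1/2$ in Theorem 1(i) cannot be raised under B1–B5.

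**Remark 3.** We do not prove a matching upper bound in total variation. We also do not treat the random scan, tuned proposal variances, or higher dimensions. Tied eigenvalues do occur in the intended applications: the covariance of Bai's ten-dimensional needle has an eigenvalue of multiplicity nine. Our theorems do not cover that target.

## A Proof of Theorem 1

All constants are independent of $S_{n_0}$, and $E_k$ denotes expectation given the path up to time $k$. We write $U\prec W$, or $U=O_\prec(W)$, if for all $\epsilon,D>0$,

$$\Pr\big(|U|>n^\epsilon W+n^{-D}\big)\le C_{\epsilon,D}\,n^{-D}.$$

An event is *negligible* if its probability is $O(n^{-D})$ for every $D$. The variables $U$ below have polynomially bounded second moments, so $\prec$ passes through expectations and conditional expectations.

Conditions B2–B4 hold for every $P_s$ with the same constants, as does the bound on $\|P-\Pi\|$. In particular $\sup_nEV_p(X_n)<\infty$ for every $p$. Hence $V_p(X_j)\prec1$ for $j\le n$, and the event $\max_{j\le n}|X_j|>\log^2n$ is negligible.

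**Lemma 1.** *We have $m_n\prec n^{-1/2}$, and $S_n-S_k\prec\sqrt{n-k}$ for $n/2\le k\le n$. Moreover, $\Pr(|S_n|\le\ell)\prec\ell^2/n$ for $\ell\ge1$.*

**Proof:** Put $M_n=(n+1)m_n$, $Q_n=S_n+M_n^2/(n+1)$ and $\xi_n=(M_n,Q_n)\in\mathbb R^4$. Then $\xi_{n+1}=\xi_n+\mathbf H(X_{n+1})$, where $\mathbf H(x)=(x,x^2)$.

Let $\mu=\mathrm{Leb}\otimes\pi$. By reversibility, a $\mu$-density of $(\xi_j,X_j)$ evolves by $f_{j+1}=\Theta\mathbf P_jf_j$. Here $\mathbf P_j$ applies $P_s$ in the variable $x$, with $s=Q-M^2/(j+1)$. The shift $\Theta f(\xi,x)=f(\xi-\mathbf H(x),x)$ is an isometry of $L^1(\mu)$ and of $L^2(\mu)$.

*Step 1: a density appears.* Let $x,x',x''$ be independent and uniform on the discs $|x-\frac12|\le\frac14$, $|x'+\frac12|\le\frac14$ and $|x''|\le1$. The map $(x,x')\mapsto\mathbf H(x)+\mathbf H(x')$ is injective there, with real Jacobian $4|x-x'|^2\ge1$. So $(\mathbf H(x)+\mathbf H(x')+\mathbf H(x''),x'')$ has a bounded, compactly supported $\mu$-density $\nu$.

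By B2, the return times of $X_j$ to a large disc have uniformly geometric tails. By B3, from that disc the next three states are drawn as $(x,x',x'')$ with probability bounded below. Splitting the chain, after any time $k$ such a triple is completed at a time $\tau$ with $\Pr(\tau-k>j)\le C\rho^j$. Given $\tau$ and the path up to $\tau-3$, the density of $(\xi_\tau,X_\tau)$ is a translate of $\nu$. From then on it evolves by the usual rule.

*Step 2: concentration.* Let $n_0\le k<n$ and $\varepsilon=(n-k)^{-1/2}$. Take $\zeta\in\mathbb R^4$ with $|\zeta|=\varepsilon/\log^4n$, and put $u=\zeta\cdot\mathbf H\,\mathbf 1(|x|\le\log^2n)$. Then $|u|\le2\varepsilon$, and $\pi(u)=0$ by rotation invariance. For $f\in L^2(\pi)$ and $d=\|f-\Pi f\|$,

$$\|e^uP_sf\|^2\le\|f\|^2-cd^2+C\varepsilon d\|f\|+C\varepsilon^2\|f\|^2\le(1+C\varepsilon^2)\|f\|^2.$$

On $\{\tau\le n\}$, keep only the paths with $|X_j|\le\log^2n$, and multiply their density by $e^{\zeta\cdot(\xi-\xi_{\tau-3})}$. By the last display, the result has $L^2(\mu)$ norm at most $C$ at time $n$. Its support has measure at most $n^C$, so its integral is at most $Cn^C$.

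Now apply Markov's inequality with $\zeta$ along the signed coordinate directions. The displacement between times $k$ and $\tau\wedge n$ is $O_\prec(1)$, so we obtain $\xi_n-\xi_k\prec\sqrt{n-k}$. The first two claims follow.

*Step 3: anticoncentration.* Let $f_{j+1}=\Theta\mathbf P_jf_j$, with $e_j=\|f_j\|_2^2$ and $d_j=\|f_j-\Pi f_j\|_2$. Then $e_j-e_{j+1}\ge cd_j^2$ and $\|f_{j+1}-\Theta\Pi f_j\|_2\le d_j$. By Plancherel's theorem in $\xi$,

$$(d_j+d_{j+1})^2\ge\|(I-\Pi)\Theta\Pi f_j\|_2^2=(2\pi)^{-4}\int\big(1-|\pi(e^{i\zeta\cdot\mathbf H})|^2\big)\,|\widehat{\Pi f_j}(\zeta)|^2\,d\zeta.$$

The sum of two independent copies of $\mathbf H$ has a density. Hence the first factor in the integral is at least $c\min(1,|\zeta|^2)$. Split the frequencies at $|\zeta|=\varepsilon\le1$ and use $|\widehat{\Pi f_j}|\le\|f_0\|_1$. This gives

$$e_j\le C\varepsilon^4\|f_0\|_1^2+C\varepsilon^{-2}(e_j-e_{j+2}),$$

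and therefore

$$e_j\le C\varepsilon^4\|f_0\|_1^2+Ce^{-c\varepsilon^2j}e_0. \tag{A.8}$$

The same bound holds for the backward evolution, in which $\Theta^{-1}$ replaces $\Theta$.

Take $k=n_0$ in Step 1. The event $\tau>n/2$ is negligible. Otherwise, the conditional probability of $\xi_n\in B$ is the inner product of the density at time $\lfloor3n/4\rfloor$ with the backward evolution of $\mathbf 1_B$ to that time. Apply (A.8) to both factors, with $\varepsilon=n^{-1/2}\log n$. We get $\Pr(\xi_n\in B)\prec|B|/n^2$ whenever $|B|\ge1$.

Finally take $B=\{|M|\le n^{1/2+\epsilon},\ |Q-M^2/(n+1)|\le\ell\}$. Its volume is $C\ell^2n^{1+2\epsilon}$, and Step 2 completes the proof. □

By a dyadic decomposition, Lemma 1 gives, for $\ell\ge1$,

$$E\big[|S_n|^{-\gamma};|S_n|\ge\ell\big]\prec\begin{cases}n^{-\gamma/2},&0\le\gamma\le2,\\ \ell^{2-\gamma}/n,&\gamma>2.\end{cases} \tag{A.9}$$

**Lemma 2.** *Fix $\delta>0$. Let $L=\lceil\log^2n\rceil$, $k=n-L$, $s=S_k$ and $r=|s|$. On the event $r\ge n^\delta/2$, the following hold.*

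*(a) If $\|f\|_{1,p}\le1$, then $E_kf(X_n)=\pi(f)+O_\prec(r^{-1})$.*

*(b) If $h\in\mathcal H$, then $E_kh(X_n)=\kappa(h)\,s/r^2+O_\prec(r^{-2}+n^{-1/2}r^{-1})$.*

*(c) If $0<\alpha<1$ and $|D^if(z)|\le(1+|z|)^{\alpha-i}$ for $i=1,2,3$, then with $\mathcal L$ as in (3.2),*

$$E_k[f(S_n)-f(S_{n-1})]=\mathcal Lf(s)+O_\prec\big(r^{\alpha-3}+n^{-1/2}r^{\alpha-2}+n^{-1}r^{\alpha-1}\big).$$

**Proof:** For $k<t\le n$, Lemma 1 gives

$$\Delta_t:=S_t-S_{t-1}=X_t^2-2m_kX_t+O_\prec(n^{-1})=X_t^2+O_\prec(n^{-1/2}),$$

and $S_t-s\prec1$. For $k\le i<l\le n$ we have the telescoping identity

$$E_if(X_l)=P_{S_i}^{l-i}f(X_i)+\sum_{t=i+1}^{l-1}E_i\big[(P_{S_t}^{l-t}-P_{S_{t-1}}^{l-t})f(X_t)\big]. \tag{A.10}$$

Note that $P_s^jf(x)=\big(P^j[f(e\,\cdot)]\big)(x/e)$. If $\|f\|_{1,p}\le1$, then by B5 this is locally Lipschitz in $s$ with constant $Ce^{C|x|}/|s|$. Hence

$$E_if(X_l)=P_s^{l-i}f(X_i)+O_\prec(r^{-1}). \tag{A.11}$$

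When $l-i\ge L/2$, the right side is $\pi(f)+O_\prec(r^{-1})$. This proves (a). The function $f$ may depend on the path up to time $k$.

Let $h\in\mathcal H$ and $h_j(s,x)=P_s^jh(x)$. By B5,

$$|D_s^iD_x^lh_j|\le C\rho^j|s|^{-i}e^{C|x|}\qquad(i+l\le2).$$

Regard $H$ as a vector in $\mathbb R^2$, and define the vector field $J_h(s)=\sum_{j\ge1}\pi\big(H\,h_j(s,\cdot)\big)$.

Apply (A.10) to $h$ with $i=k$ and $l=n$. The term with $t=n-j$ equals

$$E_k\big[D_sh_j(s,X_t)[H(X_t)]\big]+O_\prec(r^{-2}+n^{-1/2}r^{-1}).$$

For $j\le L/2$, apply (A.11) to $x\mapsto rD_sh_j(s,x)[H(x)]$. It shows that the expectation is $\pi(D_sh_j[H])+O_\prec(r^{-2})$. The terms with $j>L/2$, and the first term of (A.10), are $O_\prec(\rho^{L/2})$. Therefore

$$E_kh(X_n)=\operatorname{div}J_h(s)+O_\prec(r^{-2}+n^{-1/2}r^{-1}). \tag{A.12}$$

Similarly, (A.11) with $i=t=n-j$ gives

$$E_k[\Delta_th(X_n)]=E_k[H(X_t)h_j(s,X_t)]+O_\prec(r^{-1}+n^{-1/2}).$$

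Applying (A.11) again for $j\le L/2$ and summing over $j$, we get

$$E_k[(S_{n-1}-s)\,h(X_n)]=J_h(s)+O_\prec(r^{-1}+n^{-1/2}). \tag{A.13}$$

Write $s=re^{i\phi}$, and let $\mathbf e_r,\mathbf e_\phi$ be the polar unit vectors at $s$. Under conjugation, $\mathrm{Re}\,h$ is even and $\mathrm{Im}\,h$ is odd. By B1,

$$J_h=e^{i\phi}(\gamma_1\mathbf e_r+i\gamma_2\mathbf e_\phi),\qquad\gamma_1=\pi(\mathrm{Re}\,g\,\mathrm{Re}\,h),\quad\gamma_2=\pi(\mathrm{Im}\,g\,\mathrm{Im}\,h).$$

Its divergence is $(\gamma_1-\gamma_2)e^{i\phi}/r=\kappa(h)s/r^2$, which proves (b).

For (c), take $h=H$ and view $J_H$ as the real matrix $J=\gamma_1\mathbf e_r\mathbf e_r^\top+\gamma_2\mathbf e_\phi\mathbf e_\phi^\top$. By rotation invariance, $\pi(HH^\top)=vI$ for some $v$. By (4.4), $v+2\gamma_1=a$ and $v+2\gamma_2=b$. Taylor's formula gives

$$f(S_n)-f(S_{n-1})=Df(s)[\Delta_n]+D^2f(s)\big[S_{n-1}-s+\tfrac12\Delta_n,\ \Delta_n\big]+O_\prec(r^{\alpha-3}).$$

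Take $E_k$, and use (A.12), (A.13) and part (a). In particular, (a) gives $m_kE_kX_n\prec n^{-1/2}r^{-1}$. The main term is

$$\operatorname{div}(J\nabla f)+\tfrac v2\operatorname{div}\nabla f=\mathcal Lf,$$

and the errors are as stated. □

The next lemma is the cancellation near the origin. Taking absolute values inside the expectations would give a bound of order $N^{2\eta}$.

**Lemma 3.** *There are $\eta\in(0,1/50]$ and $C$ with the following property. Suppose that each $\psi_n(s)$ is $s$ times a real function of $|s|$, and that $|\psi_n(s)|\le\mathbf 1(|s|\le N^\eta)$. Then*

$$\sum_{n=N}^{2N}|E\psi_n(S_n)|\le CN^{-\eta}.$$

**Proof:** We may assume that $N$ is large, and we put $\psi_n=0$ outside $[N,2N]$. The signs of the $\psi_n$ can be changed freely, and real and imaginary parts can be treated separately. So it suffices to bound $|\sum_nE\psi_n(S_n)|$. Put $R=N^\eta$ and $L=\lfloor N^{1/5}\rfloor$. All times below lie in $[N/2,3N]$.

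*Step 1: a symmetric comparison chain.* Let $Y_n=X_n-m_n$. By (4.3), $(S_{n+1},Y_{n+1})=(S_n+c_nZ^2,c_nZ)$. By B4, the conditional law of $Z$ is within $C|m_n|$ of $P_{S_n}(Y_n,\cdot)$ in total variation. Define

$$T_n\Psi(s,y)=\int_{|z|\le\log^2N}\Psi(s+c_nz^2,c_nz)\,P_s(y,dz).$$

Replacing one step at a time and using Lemma 1, we obtain for $j\le L$

$$E_k\psi_{k+j}(S_{k+j})=T_k\cdots T_{k+j-1}\psi_{k+j}(S_k,Y_k)+O_\prec(LN^{-1/2}). \tag{A.14}$$

Call $\Psi$ *equivariant* if

$$\Psi(\omega^2s,\omega y)=\omega^2\Psi(s,y)\ \text{ for }|\omega|=1,\qquad \Psi(\bar s,\bar y)=\overline{\Psi(s,y)}.$$

Each $\psi_n$ is equivariant, and by B1 each $T_n$ preserves equivariance.

*Step 2: equivariant functions lose mass.* Let $|y|\le r_0$, where $r_0\ge1$. By B3, the kernel $T_nT_{n+1}$ dominates $\epsilon_0^2$ times the kernel in which both draws $z,z'$ follow Lebesgue measure on the unit disc. For equivariant $\Psi$, put

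$$\Xi(s)=\int_{|z'|\le1}\Psi(s+c_{n+1}z'^2,c_{n+1}z')\,dz'.$$

By symmetry, $\Xi(s)$ is a real multiple of $s$. So is $\int_{|z|\le1}\Xi(s+c_nz^2)\,dz$. Let $\vartheta(z)$ be the angle between $s$ and $s+c_nz^2$, with $\vartheta=\pi/2$ if $s=0$. Projecting on the direction of $s$ gives

$$\Big|\int_{|z|\le1}\Xi(s+c_nz^2)\,dz\Big|\le\int_{|z|\le1}|\cos\vartheta(z)|\,|\Xi(s+c_nz^2)|\,dz.$$

Also,

$$\int_{|z|\le1}(1-|\cos\vartheta|)\,dz\ge\frac12\int_{|z|\le1}\sin^2\vartheta\,dz\ge\frac{c}{(1+|s|)^2}.$$

Write $\langle s\rangle=(R^2+|s|^2)^{1/2}$ and let $0<\beta\le1$. Suppose that $|\Psi|\le\mathcal U$ for some $\mathcal U\ge\frac12\langle s\rangle^{-\beta}$. The last two displays give

$$|T_nT_{n+1}\Psi|\le T_nT_{n+1}\mathcal U-c_0\langle s\rangle^{-\beta-2}\qquad(|y|\le r_0), \tag{A.15}$$

where $c_0>0$ depends on $r_0$ but not on $\beta$ or $R$.

*Step 3: a Lyapunov function.* Let $\Phi(s,y)=|s|\,\mathrm{Re}\,g(y/e)$, with $\Phi(0,y)=0$. It solves the Poisson equation

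$$P_s\big[\mathrm{Re}(\bar sH)+\Phi(s,\cdot)\big]=\Phi(s,\cdot).$$

By B5, for $V=V_p$ with $p$ large,

$$|\Phi|+|D_y\Phi|\le C|s|V(y)^{1/2},\qquad |D_s\Phi|\le CV(y)^{1/2}.$$

Define

$$\mathcal U(s,y)=\langle s\rangle^{-\beta}+\beta\langle s\rangle^{-\beta-2}\big(AV(y)-\Phi(s,y)\big).$$

For large $A$, the inequality of arithmetic and geometric means gives $\frac12\langle s\rangle^{-\beta}\le\mathcal U\le C\langle s\rangle^{-\beta}V(y)$.

Let $|s|\le N$ and $|z|\le\log^2N$. Then $\langle s+c_nz^2\rangle=(1+o(1))\langle s\rangle$ and $(1-c_n)|s|\le2$. Taylor's formula gives

$$\mathcal U(s+c_nz^2,c_nz)\le\langle s\rangle^{-\beta}+\beta\langle s\rangle^{-\beta-2}\Big[\big(A+o(1)A+C_1\big)V(z)-\mathrm{Re}(\bar sz^2)-\Phi(s,z)\Big],$$

where $C_1$ does not depend on $A$, $\beta$ or $\eta$. For large $A$ the right side is nonnegative for all $z$, so we may integrate it against $P_s(y,dz)$ over the whole plane. Use the Poisson equation and B2, and fix $A$ so large that $\lambda(A+C_1)<A-2$. For large $N$ we get

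$$T_n\mathcal U\le\mathcal U+\beta\langle s\rangle^{-\beta-2}\big(C_2-V(y)\big).$$

Applying this twice gives, for $|s|\le N/2$,

$$T_nT_{n+1}\mathcal U\le\mathcal U+\beta\langle s\rangle^{-\beta-2}\big(3C_2-V(y)\big).$$

Choose $r_0$ so that $V(y)\ge3C_2+1$ for $|y|>r_0$. Then put $\beta=\min\{1,c_0/(3C_2+1)\}$ and $\eta=\beta/50$. Together with (A.15), this shows that for every equivariant $\Psi$ with $|\Psi|\le\mathcal U$,

$$|T_nT_{n+1}\Psi|\le\mathcal U-\beta\langle s\rangle^{-\beta-2}\qquad(|s|\le N/2). \tag{A.16}$$

*Step 4: summation.* Fix $k$. For $j\ge k$, let $u_j=\sum_{i=j}^{k+L-1}T_j\cdots T_{i-1}\psi_i$. These functions are equivariant, and they vanish for $|s|>R+L\log^4N$. Moreover,

$$|u_j-T_jT_{j+1}u_{j+2}|\le2\cdot\mathbf 1(|s|\le2R)\le CR^{2+\beta}\langle s\rangle^{-\beta-2}.$$

Backward induction with (A.16) gives $|u_k|\le C\beta^{-1}R^{2+\beta}\mathcal U$. By (A.14),

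$$E_k\sum_{j=0}^{L-1}\psi_{k+j}(S_{k+j})\prec R^{2+\beta}\langle S_k\rangle^{-\beta}+L^2N^{-1/2}.$$

By Lemma 1, outside a negligible event the sum vanishes when $|S_k|>N^\epsilon\sqrt L$. The anticoncentration bound of Lemma 1 then gives

$$E\sum_{j=0}^{L-1}\psi_{k+j}(S_{k+j})\prec\frac1N\Big(R^{2+\beta}L^{1-\beta/2}+L^3N^{-1/2}\Big).$$

Sum over $N-L<k\le2N$. Each $n$ is counted $L$ times, so

$$\sum_nE\psi_n(S_n)\prec R^{2+\beta}L^{-\beta/2}+L^2N^{-1/2}\le CN^{-2\eta}.\qquad\square$$

**Proof of Theorem 1:** Part (i) follows from Lemma 2(a) with $\delta=1/4$, Lemma 1 and (A.9).

For (ii), put $F(s)=|s|^{\alpha-1}s$ and $G(t,s)=F(s)\,W(2at,|s|^2)$, where

$$W(t,v)=\frac1{\Gamma(q)}\int_0^\infty\tau^{q-1}(\tau+t)^{-2q}e^{-v/(\tau+t)}\,d\tau.$$

Since $a\alpha^2=b$, every radial function $w$ satisfies

$$\mathcal L(Fw)=\frac a2F\Big(w''+\frac{1+2\alpha}rw'\Big).$$

It follows that $F(s)(\tau+2at)^{-2q}e^{-|s|^2/(\tau+2at)}$ solves $\partial_t=\mathcal L$ for each $\tau$. Hence $\partial_tG=\mathcal LG$ for $s\ne0$.

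The function $W$ is smooth on $[0,\infty)^2\setminus\{0\}$ and homogeneous of degree $-q$. It has $W(0,v)=v^{-q}$ and $W(1,0)=\Gamma(q)/\Gamma(2q)$. Therefore

$$G(0,s)=\frac s{|s|^2},\qquad|\partial_t^jD_s^iG|\le C|s|^{\alpha-i}(t+|s|^2)^{-q-j},\qquad\lim_{t\to\infty}t^qG(t,s)=c_*F(s), \tag{A.17}$$

where $c_*=(2a)^{-q}\Gamma(q)/\Gamma(2q)$.

Put $\delta=(1-q)\eta/4$ and $\delta'=\delta(1-\alpha)/2$. Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For a horizon $T$ and $n\le T$, define

$$f_n(s)=T^q\chi(|s|/n^\delta)\,G(T-n,s),\qquad\omega_n=\Big(\frac T{T-n+1}\Big)^q.$$

By (A.17), $|D^if_n|\le C\omega_n(1+|s|)^{\alpha-i}$. Using $\partial_tG=\mathcal LG$ and $3\delta\le1$, we also get

$$f_n-f_{n-1}+\mathcal Lf_n=\omega_n\psi_n+O\big(\omega_n|s|^{\alpha-3}\mathbf 1(|s|\ge n^\delta/2)\big).$$

Here $\omega_n\psi_n$ collects the terms of $\mathcal Lf_n$ in which $\chi$ is differentiated. Thus $\psi_n$ is $s$ times a real function of $|s|$, is bounded by $C$, and is supported in $|s|\le2n^\delta$.

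Apply Lemma 2(c) to $f_n/(C\omega_n)$. When $|S_k|<n^\delta/2$, all terms vanish outside a negligible event. Otherwise we may replace $S_k$ and $S_{n-1}$ by $S_n$ in $\mathcal Lf_n$ and in $f_n-f_{n-1}$, at a cost $O_\prec(\omega_nr^{\alpha-3})$. Bounding the errors by (A.9), we obtain

$$Ef_n(S_n)-Ef_{n-1}(S_{n-1})=\omega_n\big(E\psi_n(S_n)+O(n^{-1-\delta'})\big). \tag{A.18}$$

For bounded $n$ this is immediate, since $|Df_n|$ and $|f_n-f_{n-1}|$ are at most $C\omega_n$.

Sum (A.18) over $n_1<n\le T$. Since $q<1$, we have $\sum_n\omega_nn^{-1-\delta'}\le Cn_1^{-\delta'}$. The terms with $\psi_n$ are split into three ranges.

- For $n\le T/2$ we have $\omega_n\le2$. Lemma 3 on dyadic blocks gives a total of at most $Cn_1^{-\eta}$.
- For $T/2<n\le T-T^{1-\eta}$ we have $\omega_n\le T^{q\eta}$. Lemma 3 gives at most $CT^{-(1-q)\eta}$.
- For the remaining $n$, Lemma 1 gives $|E\psi_n(S_n)|\le CT^{3\delta-1}$, while $\sum\omega_n\le CT^{1-(1-q)\eta}$. The total is at most $CT^{-\delta}$.

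Hence, uniformly in $T\geq n_1\ge n_0$,

$$|Ef_T(S_T)-Ef_{n_1}(S_{n_1})|\le Cn_1^{-\delta'}. \tag{A.19}$$

For fixed $n_1$, (A.17) and dominated convergence give

$$\lim_{T\to\infty}Ef_{n_1}(S_{n_1})=c_*E\big[\chi(|S_{n_1}|/n_1^\delta)F(S_{n_1})\big].$$

Since $n_1$ is arbitrary, (A.19) shows that

$$Ef_T(S_T)=T^qE\big[\chi(|S_T|/T^\delta)\,S_T/|S_T|^2\big]$$

is a Cauchy sequence. Call its limit $\Lambda$. Taking $n_1=n_0$ in (A.19) gives (4.6).

Now apply Lemma 2(b) at time $T$. The event $|S_k|\le3T^\delta$ contributes $O_\prec(T^{2\delta-1})$ by Lemma 1. The other errors contribute $O_\prec(T^{-1})$ by (A.9). So

$$Eh(X_T)=\kappa(h)\,T^{-q}Ef_T(S_T)+O_\prec(T^{2\delta-1}).$$

Since $2\delta<1-q$, this proves (4.5).

For (iii), (4.6) gives $\Lambda\ne0$ when $|S_{n_0}|$ is large. Since $\kappa(H)>0$, dominated convergence gives a compactly supported $h\in\mathcal H$ with $\kappa(h)\ne0$. The total variation distance is at least $|Eh(X_n)|/(2\sup|h|)$, and (4.5) finishes the proof. □

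## B Proof of Theorem 2

Write $K(x,dy)=k(x,y)\,dy+\varrho(x)\delta_x(dy)$. In both families $k$ is continuous and positive. Also $\sup\varrho<1$, because for (M) the acceptance probability tends to $1/2$ at infinity.

**Conditions B1, B3 and B4.** The first two are immediate. For B4 in case (M), shifting both points by $m$ changes the acceptance probability by at most $|m||x-y|$. In case (O), the shift moves the mean of the Gaussian increment by $(1-\theta)|m|$.

**Condition B2.** Let $X'\sim P(x,\cdot)$. Then $|X'|-|x|\le|\zeta|$, where $\zeta$ is the Gaussian noise vector. Let $x\to\infty$ with $x/|x|\to\omega$.

For (M), outward moves in a diverging coordinate are eventually rejected and inward moves are accepted. So $|X'|-|x|$ converges in law to $-\sum_i|\omega_i|\zeta_i^+$. For (O), $|X'|-|x|\to-\infty$ if a coordinate with $\omega_i\ne0$ is updated, which has probability at least $1/2$. Otherwise its upper limit is at most $0$.

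In both cases, dominated convergence gives $\limsup_{|x|\to\infty}PV_p(x)/V_p(x)<1$, which proves B2.

**Condition B5.** The same argument gives the drift condition for $K$. Hence $K^j-\Pi$ decays geometrically in the $V_p$-weighted norm (Meyn and Tweedie, 1993, Theorem 16.0.1). Here $\Pi$ denotes integration against $\varphi$.

Consider $x\mapsto k(x,\cdot)$ as a map into $L^1(e^{p|y|}dy)$. The map, its derivative and the local Lipschitz constant of its derivative are bounded by $C(1+|x|)^2e^{p|x|}$. This is clear for (O). For (M) it follows from

$$\partial_xk=\big[(y-x)/\sigma^2+x\mathbf 1(|y|>|x|)\big]k,$$

since the indicators at $x$ and $x'$ differ on a set of measure at most $2|x-x'|$. The first two derivatives of $\varrho=1-\int k\,dy$ are polynomially bounded for the same reason.

Let $\tilde K$ be the operator with kernel $k$. Decomposing according to the first move gives

$$K^j-\Pi=\varrho^j(I-\Pi)+\sum_{i<j}\varrho^i\tilde K(K^{j-1-i}-\Pi).$$

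Thus $K^j(x,\cdot)=\varphi+\varrho(x)^j\delta_x+\nu_j(x,\cdot)$. The function $\varrho^j$ and the measure-valued map $\nu_j$, together with two derivatives in $x$, are bounded by $C\rho^je^{(p+1)|x|}$. For $\nu_j$ the bound is in the $V_p$-weighted total variation norm.

Now expand $K^j\otimes K^j$ into nine terms. The term $\varphi\otimes\varphi$ is $\pi$. Each of the other eight contains a geometrically small factor, and the product rule gives B5.

**The ratio $b/a$.** Let $h_1=x$ and $h_2=(x^2-1)/\sqrt2$, with inner products taken in $L^2(\varphi)$. Then

$$\frac a4=1+2\sum_{j\ge1}\langle h_2,K^jh_2\rangle,\qquad\frac b4=1+2\sum_{j\ge1}\langle h_1,K^jh_1\rangle^2. \tag{B.20}$$

For (O), $h_1$ and $h_2$ are eigenfunctions with eigenvalues $(1+\theta)/2$ and $(1+\theta^2)/2$. This gives the formula in (5.7). Its denominator exceeds its numerator by $4(1-\theta)>0$. The ratio tends to $0$ as $\theta\to-1$ and to $1$ as $\theta\to1$, so $q$ takes every value in $(1/2,1)$.

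For (M), let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put $c(x,y)=\varphi_\sigma(x-y)\min\{\varphi(x),\varphi(y)\}$. This is a product of positive semidefinite kernels, so the spectrum of $K$ is nonnegative. Put $\mathcal E=\langle h_2,(I-K)h_2\rangle$. Apply Jensen's inequality to the spectral measures in (B.20), and use $(1+\lambda^2)/(1-\lambda^2)\le1/(1-\lambda)$ on $[0,1)$. This gives

$$\frac a4\ge\frac2{\mathcal E}-1,\qquad\frac b4\le\langle h_1,(I-K)^{-1}h_1\rangle.$$

For $x,y>0$ we have $c(x,y)\ge c(x,-y)$. Hence, for odd $f$,

$$\langle f,(I-K)f\rangle\ge2\iint_{x,y>0}c(x,-y)\big(f(x)^2+f(y)^2\big)\,dx\,dy=2\int f(x)^2A(|x|)\varphi(x)\,dx,$$

where, by Jensen's inequality,

$$A(x):=\int_0^\infty k(x,-y)\,dy\ge\int_0^x\varphi_\sigma(x+y)\,dy\ge x\,\varphi_\sigma(0)\,e^{-7x^2/(6\sigma^2)}.$$

The variational formula for $(I-K)^{-1}$ on odd functions now gives, for $\sigma^2>7/3$,

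$$\frac b4\le\int\frac{x^2\varphi(x)}{2A(|x|)}\,dx\le\frac\sigma{1-7/(3\sigma^2)}.$$

Next, $\mathcal E=\frac12\iint_{|x|<|y|}c(x,y)(y^2-x^2)^2\,dx\,dy$. The substitution $x=(1-2t)y$ gives

$$\sigma\mathcal E=\frac{128}\pi\int_0^1\frac{t^2(1-t)^2}{(1+4t^2/\sigma^2)^3}\,dt=\frac{\sigma^3}\pi\Big[\Big(2+\frac{3\sigma^2}2\Big)\arctan\frac2\sigma-3\sigma\Big].$$

So $b<a$ whenever $U_1(\sigma)<U_2(\sigma)$, where

$$U_1(\sigma)=\frac1{1-7/(3\sigma^2)}+\frac1\sigma,\qquad U_2(\sigma)=\frac2{\sigma\mathcal E}.$$

Both functions are decreasing, the second by the integral formula. The three comparisons

$$U_1(2.38)<2.121<2.125<U_2(2.8),$$

$$U_1(2.8)<1.781<1.790<U_2(4),$$

$$U_1(4)<1.421<15\pi/32=U_2(\infty)$$

therefore cover all $\sigma\ge2.38$. □

## References

C. Andrieu and Y.F. Atchadé. On the efficiency of adaptive MCMC algorithms. *Electron. Commun. Probab.*, 12:336–349, 2007.

C. Andrieu and J. Thoms. A tutorial on adaptive MCMC. *Stat. Comput.*, 18:343–373, 2008.

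Y.F. Atchadé and J.S. Rosenthal. On adaptive Markov chain Monte Carlo algorithms. *Bernoulli*, 11:815–828, 2005.

Y.F. Atchadé and Y. Wang. On the convergence rates of some adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.*, 52, 2015. arXiv:1207.6779.

Y. Bai. An adaptive directional Metropolis-within-Gibbs algorithm. *Preprint, University of Toronto*, 2009.

A. Brown and J.S. Rosenthal. Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084, 2024.

E.B. Davies. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.*, 109:319–333, 1987.

A. Gelman, G.O. Roberts, and W.R. Gilks. Efficient Metropolis jumping rules. *Bayesian Statistics 5*, 599–607, 1996.

N. Georgiou, M.V. Menshikov, A. Mijatović, and A.R. Wade. Anomalous recurrence properties of many-dimensional zero-drift random walks. *Adv. Appl. Probab.*, 48A, 2016. arXiv:1506.08541.

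H. Haario, E. Saksman, and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli*, 7:223–242, 2001.

T. Lindvall and L.C.G. Rogers. Coupling of multidimensional diffusions by reflection. *Ann. Probab.*, 14:860–872, 1986.

N.G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa*, 17:189–206, 1963.

S.P. Meyn and R.L. Tweedie. *Markov Chains and Stochastic Stability*. Springer, 1993.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 80:931–954, 1958.

G.O. Roberts and J.S. Rosenthal. Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.*, 2:13–25, 1997.

M.M. Tibbits, C. Groendyke, M. Haran, and J.C. Liechty. Automated factor slice sampling. *J. Comput. Graph. Statist.*, 23:543–563, 2014.
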